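# Discrete Additive Decoders Are Identifiable Once Every Value Is Seen Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive decoders are known to disentangle and extrapolate when the latent variables are continuous and the whole training manifold is observed. We ask how many unlabelled observations are needed when the latents are discrete. For a fixed number of finely quantized blocks, possibly dependent, the answer is exact. With high probability, the decoder becomes identifiable at the very observation after which every value of every block has appeared twice. With labels, the answer is "once". The result holds for almost every decoder, even one with a single output coordinate, and determines the decoder on the whole Cartesian product. When the block outputs are linearly independent, a polynomial-time algorithm succeeds at the same moment. For uniform latents with $\ell$ blocks of $q$ values, we also prove a sharp threshold at $\max\{\ell(q-1),\,q\log q\}$ observations, in every regime with $\ell q\to\infty$.

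## 1 Introduction

A central aim of representation learning is to extract symbols from raw observations and recombine them. Lachapelle et al. [1] showed that both steps are possible with *additive decoders*, $f(z)=\sum_{B\in\mathcal B}f^{(B)}(z_B)$. Under a nonlinearity condition, exact reconstruction on a connected support identifies the blocks $z_B$. The learned decoder is then also correct on unseen combinations, a property they call *Cartesian-product extrapolation*.

Their proof differentiates the reconstruction identity twice, and they note that discrete latents violate their assumptions. Yet object identities and positions on a pixel grid are discrete. In that setting the data are just a finite list of vectors, with no indication of which ones have an object in common. This raises a question about their model:

> *When does a finite list of unlabelled sums determine its summands, and with them every unseen combination?*

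### 1.1 Contributions

Our first contribution is an exact answer for quantized versions of the latent distributions of [1], under a bound on their dependence. Identifiability always fails while some value has been seen at most once. With high probability, it holds as soon as no such value remains (Theorem 1).

Our second contribution lets the number of blocks grow arbitrarily. For uniform latents we find the sharp sample threshold and show that it is the same with and without labels (Theorem 2).

Our third contribution is a linear-programming algorithm that attains the threshold of Theorem 1 with no additional observation (Theorem 3). All proofs are in the appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $t^\pm=\max(\pm t,0)$, and $|y|$ for the number of nonzero entries of a vector $y$. Logarithms are natural. "Whp" means with probability tending to one.

## 2 Background & literature review

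**Additive decoders.** The theory of [1] has been extended to higher-order interactions [2] and to other notions of independence between mechanisms [3]. These results use derivatives on a full-dimensional support and do not apply to discrete latents.

**Discrete factors with labels.** Mahajan et al. [4] showed that on the order of $\ell q+q\log q$ random *labelled* combinations determine an additive function on $[q]^\ell$. Uselis et al. [5] study recovery from designed labelled datasets. Theorem 2 removes the labels and gives the sharp constant.

**Dictionary learning.** Our model is a sparse factorization with $n$ atoms. For square invertible dictionaries with independent sparse random coefficients, Spielman, Wang and Wright [6] proved uniqueness from $O(n\log n)$ samples and gave a linear-programming algorithm. Its sample complexity was later brought to the same order [7, 8]. We borrow their idea of seeking sparse vectors in the span of the data. Those results leave the constant undetermined, and they do not cover our coefficient matrix, which is binary, dependent and rank deficient.

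**Two classical cases.** With two blocks, the observations are the edges of a bipartite graph whose cycle matroid is visible in the data. Whitney's theorem [9] then gives identifiability if the graph is 3-connected, which requires three sightings of each value. With two values per block, Theorem 2 follows from sharper results on random sign vectors [10, 11], which were applied to binary matrix factorization in [12]. We claim no novelty for that case.

**Techniques.** We use unique-neighbour expansion and the $\ell_1$ inequality for expanders of Berinde et al. [13]. Our treatment of low degrees follows hitting-time arguments for random graphs [14]. Extracting a matching from a nonzero determinant is also a step in [1].

## 3 Discrete additive decoders for disentanglement & extrapolation

Let $\mathcal B$ be a set of $\ell\ge2$ blocks. Block $B$ takes values in a finite alphabet $V_B$ of size at least two. The alphabets are disjoint, their union is $V$, and $n=|V|$. Each value $v$ has an output $f_v\in\mathbb R^{d_x}$, and the ground-truth decoder is
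$$f(z)=\sum_{B\in\mathcal B}f_{z_B},\qquad z\in\prod_B V_B .$$
We observe $x^i=f(z^i)$ for $i\in[N]$, where the $z^i$ are i.i.d. and hidden. The following condition takes the place of sufficient nonlinearity.

**Assumption 1 (No accidental relations).** If rational numbers $(\lambda_v)_{v\in V}$ sum to zero on each alphabet and $\sum_v\lambda_vf_v=0$, then $\lambda=0$.

This excludes only countably many proper subspaces, so it holds for almost every decoder, even when $d_x=1$. It implies that $f$ is injective.

**Objective.** The learner must reconstruct the data with at most $n$ values in total. Some budget is necessary, since $N$ values in one block could memorize the data. The individual alphabet sizes need not be known.

**Definition 1 (Fit).** A *fit* consists of $\ell$ alphabets $\hat V_B$ of total size at most $n$, an additive decoder $\hat f$ on their product, and codes $\hat z^i$ such that $\hat f(\hat z^i)=x^i$ for all $i\in[N]$.

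### 3.1 Identifiability analysis

**Definition 2 (Disentanglement).** A fit is *disentangled* if there are a permutation $\pi$ of $\mathcal B$, bijections $\beta_B:\hat V_B\to V_{\pi(B)}$, and vectors $c_B$ with $\sum_Bc_B=0$, such that
$$z^i_{\pi(B)}=\beta_B(\hat z^i_B)\quad(i\in[N]),\qquad \hat f_k=f_{\beta_B(k)}+c_B\quad(k\in\hat V_B).$$

Seeing every value twice does not force this in general, even when the observed combinations are connected.

**Example 1.** Take the six combinations
$$(a_1,b_1),\ (a_2,b_1),\ (a_2,b_2),\ (a_3,b_2),\ (a_3,b_3),\ (a_1,b_3).$$
The only constraint these codes impose is $x^1-x^2+x^3-x^4+x^5-x^6=0$. Exchanging the codes of $x^1$ and $x^3$ therefore gives another fit, in which $x^1$ and $x^4$ wrongly share a value.

Our main result shows that random data admit no such rearrangement. We obtain the latents by quantizing a fixed continuous distribution.

**Assumption 2 (Data-generating process).** Fix $\ell$, a constant $K\ge1$, and a Euclidean random vector $s=(s_B)_{B\in\mathcal B}$ with density $p$ and block marginals $p_B$.

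1. The density vanishes outside a connected open set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$.
2. Dependence is bounded: $p(s)\le K\prod_Bp_B(s_B)$.
3. For each $n$, the range of $s_B$ is partitioned into measurable cells indexed by $V_B$, and $z_B$ is the cell containing $s_B$. Each cell $v$ has probability $p_v\in[1/(Kn),K/n]$.

The L-shaped ScalarLatents distribution of [1] is an example. A constant fraction of all combinations may thus have probability zero.

Let $\tau_j$ be the least $N$ such that every value occurs in at least $j$ of $z^1,\dots,z^N$.

**Theorem 1 (Twice is necessary and sufficient).** *Suppose Assumptions 1 and 2 hold, and let $n\to\infty$.*

1. *If $N<\tau_2$, some fit is not disentangled and generates a vector outside the range of $f$.*
2. *Whp, for every $N\ge\tau_2$, every fit is disentangled.*
3. *Whp, the labelled pairs $(z^i,x^i)_{i\le N}$ determine $f$ exactly when $N\ge\tau_1$.*

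**Why two sightings suffice.** A value seen once can absorb any error in the rest of its code. A value seen twice cancels in the difference of its two observations, which exposes the remaining values.

The harder task is to exclude fits that differ from the truth everywhere. We show that the indicator of each learned value is an additive function of the true latents. A learned value that mixes several true ones must then occur more often than any of them. Since every fit uses exactly $\ell N$ occurrences in total, no mixing can take place.

#### 3.1.1 From few to many blocks

With many blocks, the number of unknowns becomes a second obstruction. For uniform latents there is, to first order, no third one.

**Theorem 2 (Sharp threshold for any number of blocks).** *Suppose Assumption 1 holds and $z$ is uniform on a product of $\ell$ alphabets of size $q$, with $\ell q\to\infty$. Fix $\varepsilon\in(0,1)$ and put*
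$$N^*=\max\{\ell(q-1),\ q\log q\}.$$
*If $N\ge(1+\varepsilon)N^*$, then whp every fit is disentangled. If $N\le(1-\varepsilon)N^*$, then whp some fit is not disentangled, and even the labelled data do not determine $f$.*

### 3.2 Cartesian-product extrapolation

Summing the second identity of Definition 2 over the blocks gives the following.

**Corollary 1.** *In the setting of Theorem 1(2), or above the threshold of Theorem 2, whp every fit satisfies*
$$\hat f(\hat z)=\sum_Bf_{\beta_B(\hat z_B)}\qquad\text{for all }\hat z\in\prod_B\hat V_B .$$
*In particular, it generates exactly the true observations, including those of probability zero during training.*

**The value of labels.** For uniform latents and fixed $\ell$, the coupon collector estimates of [15] give
$$\tau_1=q\log q+O_P(q),\qquad \tau_2=q\log q+q\log\log q+O_P(q).$$
Labelling the entire dataset therefore saves only about $q\log\log q$ observations in recovering all $q^\ell$ combinations.

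## 4 Efficient recovery

Suppose now that Assumption 1 holds for *real* coefficients, which requires $d_x\ge n-\ell$. Let $L\subseteq\mathbb R^N$ be spanned by the all-ones vector and the columns of the $N\times d_x$ data matrix. For $e\in[N]$ and $Z\subseteq[N]$, consider
$$\mathrm{LP}(e,Z):\quad\text{minimize }\sum_iy_i\quad\text{over } y\in L,\quad y\ge0,\quad y_e=1,\quad y|_Z=0 .$$

The algorithm takes only the observations and $\ell$ as input.

1. For each $e\in[N]$, start from $Z=\emptyset$ and repeat the following $\ell$ times. Find an optimal vertex $y$ of $\mathrm{LP}(e,Z)$, moving to the next $e$ if the program is infeasible or $y$ is not binary. Record the support $T$ of $y$, and add $T\setminus\{e\}$ to $Z$.
2. Remove duplicates and sets larger than $\sqrt N$. Then discard every $T$ for which some recorded $T'$ has $|T'|<|T|$ and $|T\cap T'|>|T'|/2$.
3. Treat each remaining set as a value, and form the matrix whose columns are their indicators. Put two values in the same block if their coordinates agree on the kernel of this matrix. Solve the linear reconstruction equations for $\hat f$.

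**Theorem 3 (Efficient recovery at the threshold).** *Suppose Assumption 2 holds and Assumption 1 holds over $\mathbb R$. Fix $C_0\ge2K$. Whp, $\tau_2\le C_0n\log n$, and the algorithm returns a disentangled fit for every $N$ with $\tau_2\le N\le C_0n\log n$.*

The algorithm solves at most $\ell N$ linear programs, so it runs in polynomial time on rational data.

## 5 Conclusion

For randomly sampled quantized latents, the last obstruction to identifying an additive decoder is a value that has been seen only once. Our results assume noiseless observations and no spare values in the learned alphabets. In particular, the single-coordinate case relies on exact arithmetic. Noise, larger alphabets, and the exact hitting time for growing $\ell$ remain open.

# Appendix

## A Identifiability and recovery analysis

### A.1 Useful definitions and lemmas

We call an index $i\in[N]$ a *sample* and say that it *contains* the values $z^i_B$. Let $S_v$ be the set of samples containing $v$, let $\deg v=|S_v|$, and let $a_v$ be the indicator of $S_v$. The matrix $A$ has columns $a_v$, and $L$ denotes its column space. (Appendix A.6 checks that this agrees with Section 4.)

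A vector $\phi\in\mathbb R^V$ defines the function $\phi(z)=\sum_B\phi_{z_B}$, so that $(A\phi)_i=\phi(z^i)$. This function vanishes on the whole product exactly when $\phi$ is constant on each alphabet and the $\ell$ constants sum to zero. We call such vectors *shifts*. They form a subspace $G\subseteq\ker A$ of dimension $\ell-1$. The labelled data determine $f$ if and only if $\ker A=G$.

**Lemma 1.** *Suppose Assumption 1 holds and $\ker A=G$. Then every fit has exactly $n$ values, its matrix $\hat A$ has column space $L$, and $\ker\hat A$ contains only shifts. If $\hat A=A$ after a relabelling that maps alphabets onto alphabets, the fit is disentangled.*

*Proof.* Let $w\in\mathbb Q^N$ satisfy $\hat A^\top w=0$. Then $\sum_iw_i=0$ and $\sum_iw_ix^i=0$. So $\lambda=A^\top w$ sums to zero on each alphabet and $\sum_v\lambda_vf_v=0$, which gives $A^\top w=0$. Both matrices are rational, so $L\subseteq\operatorname{col}\hat A$.

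If the fit has $\hat n\le n$ values, then $n-\ell+1=\dim L\le\operatorname{rank}\hat A\le\hat n-\ell+1$. Equality holds throughout. Finally, if $\hat A=A$, each output coordinate of $(\hat f_v-f_v)_v$ lies in $\ker A=G$. ∎

Given a threshold $D>0$, call $v$ *rare* if $\deg v<D$ and *common* otherwise. For $U\subseteq V$, let $U^\circ$ be its set of common values, and let $k_i(U)$ count the values of $U$ in sample $i$. Put
$$\operatorname{vol}U=\sum_{v\in U}\deg v,\qquad \operatorname{ov}U=\sum_i(k_i(U)-1)^+ .$$
We say that $A$ *expands up to size $s$* if $\operatorname{ov}U\le D|U^\circ|/20$ whenever $|U|\le s$.

**Lemma 2.** *Suppose $A$ expands up to size $s$, and let $|U|\le s$.*

1. *At least $\operatorname{vol}U-D|U^\circ|/10\ge0.9\operatorname{vol}U$ samples contain exactly one value of $U$.*
2. *If $\psi$ is supported in $U$, then $\|A\psi\|_1\ge0.9\sum_v|\psi_v|\deg v$.*

*Proof.* Put $g(k)=k-2(k-1)^+$. Then $\sum_ig(k_i(U))=\operatorname{vol}U-2\operatorname{ov}U$. Part 1 follows because $g(1)=1$ and $g(k)\le0$ for all other integers $k\ge0$.

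For part 2, let $U_t=\{v:|\psi_v|>t\}$, and let $t_1\ge\dots\ge t_\ell$ be the magnitudes of $\psi$ on sample $i$. Then
$$|(A\psi)_i|\ge t_1-t_2-\dots-t_\ell=\int_0^\infty g(k_i(U_t))\,dt .$$
Sum over $i$ and use $\sum_ig(k_i(U_t))\ge0.9\operatorname{vol}U_t$. ∎

### A.2 A deterministic criterion

**Proposition 3.** *Suppose Assumption 1 holds, all degrees are at most $\Delta$, and all alphabets have size at least $q\ge2$. Suppose also that:*

- *(R1) $\ker A=G$.*
- *(R2) Every binary $y\in L$ with $0<|y|\le2\Delta$ is either a column of $A$, or equals $A\phi$ for some $\phi$ whose support $U$ satisfies*
$$|y|>\max_{v\in U}\deg v+2\Delta|U|/q .$$

*Then every fit is disentangled.*

*Proof.* By Lemma 1, the $n$ columns $y_k$ of $\hat A$ are nonzero and span $L$. Call $k$ *heavy* if $|y_k|>2\Delta$, *pure* if $y_k$ is a column $a_v$, and *mixed* otherwise.

For pure $k$, let $\phi_k$ be the unit vector at $v$. For mixed $k$, take $\phi_k$ from (R2). In both cases write $U_k$ for its support and $\xi_k=|y_k|-\max_{U_k}\deg\ge0$.

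Call a learned block $J$ *good* if it has no heavy value and the sizes $|U_k|$ of its mixed values sum to less than $q/2$. Let $h$ be the number of heavy values, and $b$ the number of blocks that are not good.

**Step 1 - Good blocks correspond to distinct true blocks.** For good $J$, put $\sigma_J=\sum_{k\in\hat V_J}\phi_k$. Since $A\sigma_J=\mathbf 1$, (R1) shows that $\sigma_J$ is constant on each true alphabet, with constants summing to one.

Let $W_J$ be the union of the mixed supports in $J$, so that $|W_J|<q/2$. For $v\notin W_J$, the entry $\sigma_J(v)$ counts the pure $k\in\hat V_J$ with $U_k=\{v\}$. The constants are therefore nonnegative integers, and $\sigma_J$ is the indicator of a single alphabet $V_{\pi(J)}$. Each $v\in V_{\pi(J)}\setminus W_J$ is represented by exactly one pure value of $J$. In particular, $J$ has at least two values.

If two good blocks had the same image under $\pi$, they would have a column in common. The resulting vector in $\ker\hat A$ would not be a shift. Hence $\pi$ is injective on good blocks.

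**Step 2 - Matching learned values to true values.** Let $E$ be the span of all the $\phi_k$. We have $\dim A(E)\ge n-\ell+1-h$. Differences of the $\sigma_J$ give $\dim(E\cap\ker A)\ge\ell-b-1$. Thus $\dim E\ge n-h-b$.

Choose a basis $(\phi_k)_{k\in I}$ of $E$. A nonzero term of a nonzero maximal minor gives an injection $\rho:I\to V$ with $\rho(k)\in U_k$. It misses at most $h+b$ values.

**Step 3 - Counting occurrences.** Both $\sum_k|y_k|$ and $\sum_v\deg v$ equal $\ell N$. Consequently
$$\ell N\ge\sum_{k\text{ heavy}}|y_k|+\sum_{k\text{ mixed}}\xi_k+\sum_{k\in I}\deg\rho(k),\qquad \sum_{k\in I}\deg\rho(k)\ge\ell N-(h+b)\Delta .$$
Rearranging gives
$$\sum_{k\text{ heavy}}(|y_k|-\Delta)+\sum_{k\text{ mixed}}\xi_k\le b\Delta .$$
Every term on the left is positive. Each block that is not good contributes more than $\Delta$, either through a heavy value or through (R2). Hence $b=0$, and both sums are empty.

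All values are therefore pure. By Step 1, $\hat A=A$ after a relabelling of blocks and values, and Lemma 1 concludes the proof. ∎

### A.3 Structure of the random sample

Throughout A.3, A.4 and A.6, Assumption 2 holds and $n$ is large. Constants depend only on $p,\ell,K$ and a fixed $C_0\ge2K$. The next lemma is the only place where connectedness is used.

**Lemma 4.** *For every $\delta_0>0$ there are $\eta_0,C>0$ with the following property. If measurable functions $\phi_B$ and $t\ge0$ satisfy $\mathbb P(|\sum_B\phi_B(s_B)|>t)\le\eta_0$, then there are constants $c_B$ with $\sum_Bc_B=0$ and*
$$\mathbb P\big(\max_B|\phi_B(s_B)-c_B|>Ct\big)\le\delta_0 .$$

*Proof.* Choose open boxes $R^1,\dots,R^k$ with compact closures in $\Omega$, whose union is connected and has probability at least $1-\delta_0/2$. Fix a small $\theta>0$. The density is bounded below on the boxes, so for small $\eta_0$ we have $|\sum_B\phi_B|\le t$ outside a fraction $\theta$ of the volume of each box.

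Draw $s$ uniformly from $R^j$ and resample block $B$ to obtain $s'$. With probability at least $1-2\theta$, we have $|\phi_B(s_B)-\phi_B(s'_B)|\le2t$. By Fubini's theorem, some constant $c^j_B$ satisfies $|\phi_B-c_B^j|\le2t$ outside a fraction $2\theta$ of the box.

Call a point of $R^j$ *regular* for that box if these $\ell$ inequalities hold and $|\sum_B\phi_B|\le t$. The irregular fraction is at most $(2\ell+1)\theta$. Take $\theta$ so small that any two overlapping boxes share a regular point, and that the irregular points of all boxes have total probability at most $\delta_0/2$.

Then $|c_B^j-c_B^1|\le4kt$ and $|\sum_Bc^1_B|\le(2\ell+1)t$. Obtain the $c_B$ by subtracting from the $c^1_B$ their mean, and take $C=4k+5$. ∎

The *incidence graph* joins each sample to the values it contains. A *defect* is either a rare value or a cycle of this graph.

**Lemma 5.** *There are constants $\gamma,\delta,\eta,C>0$ such that the following holds whp, with $D=\gamma\log n$, $\Delta=C\log n$ and $N_+=\lfloor C_0n\log n\rfloor$. We have $n\log n/C\le\tau_1\le\tau_2\le N_+$, and for every $N\in[\tau_1,N_+]$:*

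- *(P1) All degrees are at most $\Delta$.*
- *(P2) No connected subgraph with at most ten nodes contains two distinct defects.*
- *(P3) $\operatorname{ov}U\le D|U|/40$ whenever $|U|\le\delta n$.*
- *(P4) If $t\ge0$ and at most $\eta N$ entries of $A\phi$ exceed $t$ in magnitude, then for some $g\in G$ at most $\delta n$ entries of $\phi-g$ exceed $Ct$ in magnitude.*

*Proof.* By Assumption 2, a sample contains $k$ prescribed values with probability at most $K(K/n)^k$.

**Step 1 - The time window.** A given value has degree at most one at time $N_+$ with probability $O(n^{-2}\log n)$. So $\tau_2\le N_+$ whp. A Chernoff bound gives (P1).

Let $N_-$ be the largest integer with $\sum_v(1-p_v)^{N_-}\ge\log n$. Then $N_-\le N_+$ and $N_-=\Theta(n\log n)$. By maximality,
$$\sum_ve^{-N_-p_v}=O(\log n).\tag{1}$$
Two distinct values $u,v$ are both unseen at time $N_-$ with probability at most $(1+o(1))(1-p_u)^{N_-}(1-p_v)^{N_-}$, uniformly in $u,v$. The second moment method gives $\tau_1>N_-$ whp.

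**Step 2 - Defects.** It suffices to consider the graph at time $N_+$, with rarity measured at time $N_-$. A violation of (P2) yields a connected pattern with $a$ values, $b$ samples and $c$ edges, in which $j\le2$ values are marked as rare and
$$(c-a-b+1)+j\ge2 .$$
There are finitely many patterns. For a given placement, the edges are present with probability $O(n^{-c})$.

Independently of this, let $Y$ count the other samples in $[N_-]$ that contain a marked value. It is binomial with mean $N_-\sum_{v\text{ marked}}p_v+o(1)=O(\log n)$, and rarity forces $Y\le2D$. For $\theta\in(0,1)$,
$$\mathbb P(Y\le2D)\le\theta^{-2D}e^{-(1-\theta)\mathbb EY}.$$
Choosing first $\theta$ and then $\gamma$ small makes this $O(n^{1/2})\prod_{v\text{ marked}}e^{-N_-p_v}$. By (1), the expected number of occurrences of the pattern is at most $n^{a-j+b-c+1/2+o(1)}\le n^{-1/2+o(1)}$.

**Step 3 - Overlaps.** Let $|U|=s\le\delta n$. The number of samples in $[N_+]$ containing at least two values of $U$ is binomial with mean $\mu=O(\delta s\log n)$. Also, $\operatorname{ov}U$ is at most $\ell$ times this number. It exceeds $k=Ds/(40\ell)$ with probability at most $(e\mu/k)^k$, which is at most $n^{-2s}$ for small $\delta$. A union bound over $U$ proves (P3).

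**Step 4 - Uniform convergence.** For a class of VC dimension $\nu<N/2$, empirical and true probabilities differ by at most $\epsilon$ uniformly, except with probability $8(eN/\nu)^\nu e^{-N\epsilon^2/32}$ [16, Chapters 12–13]. We apply this to half-spaces of $\mathbb R^n$, where $\nu=n+1$, and to the first $N_-$ rows of $A$.

Since $N_-/n\to\infty$, whp the empirical and true probabilities of $\{|\phi(z)|>t\}$ differ by at most $\eta_0/2$ for all $\phi$ and $t$. Here $\eta_0$ comes from Lemma 4 with $\delta_0=\delta/(K\ell)$.

Choose $\eta$ with $\eta N_+\le\eta_0N_-/2$. The hypothesis of (P4) then implies that of Lemma 4. Each cell has probability at least $1/(Kn)$, so at most $\ell K\delta_0n=\delta n$ values are exceptional. ∎

Call a sample *clean* if no other sample shares two values with it. Property (P2) has the following consequences.

- **(F1)** Two values share at most two samples, and at most one if either is rare.
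- **(F2)** A sample contains at most one rare value. Each value $v$ lies in at most one sample containing a rare value other than $v$.
- **(F3)** Let $F$ be the set of samples sharing a value with a given sample $e$. At most one rare value occurs in $F$. If it does not occur in $e$, it occurs in only one sample of $F$.
- **(F4)** Every sample containing a rare value is clean. Every common value lies in a clean sample with no rare value.

Indeed, a failure of (F1), (F2), (F3) or the first claim of (F4) puts two defects in a connected subgraph with at most seven nodes. For the last claim, fix a common $v$. Each unsuitable sample in $S_v$ contains a rare value or lies on a 4-cycle. Two distinct such defects would lie in a connected subgraph with at most nine nodes. A single defect spoils at most two samples of $S_v$, and $\deg v\ge D>2$.

By (F2) and (P3), every $U$ with $|U|\le\delta n$ satisfies
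$$\operatorname{ov}U\le\operatorname{ov}U^\circ+|U^\circ|\le D|U^\circ|/20 .$$
Thus $A$ expands up to size $\delta n$.

### A.4 Proof of Theorem 1

**Lemma 6.** *On the event of Lemma 5, let $\tau_2\le N\le N_+$. Every binary $y\in L$ with $0<|y|\le\eta N$ is either a column of $A$, or equals $A\phi$ for some $\phi$ whose support $U$ satisfies*
$$2\le|U|\le\delta n,\qquad |y|\ge\max_U\deg+|U| .$$

*Proof.* Property (P4) with $t=0$ gives $y=A\phi$ with $1\le|U|\le\delta n$. If $|U|=1$, then $y$ is a column. Suppose $|U|\ge2$.

If $|U^\circ|\ge2$, Lemma 2(1) gives
$$|y|-\max_U\deg\ \ge\ D(|U^\circ|-1)+2|U\setminus U^\circ|-D|U^\circ|/10\ \ge\ |U| .$$

If $|U^\circ|\le1$, then by (F2) at most one sample contains several values of $U$. Each $v\in U$ has degree at least two, so it is the only value of $U$ in some sample. Since $y$ is binary, $\phi_v=1$. Hence $|y|=\operatorname{vol}U\ge\max_U\deg+2(|U|-1)$, which suffices. ∎

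**Part 1.** Let $a$ occur at most once. Choose distinct values $b,b'$ in another block, taking $b$ from the sample containing $a$ if there is one. Replace $f_a$ by $f_a+f_b-f_{b'}$, and recode that sample using $b'$ in place of $b$.

This is a fit. On a code containing $a$ and $b$, its output has coefficient $-1$ on $f_{b'}$, and the coefficients sum to one on each alphabet. By Assumption 1, that output is outside the range of $f$. So the fit is not disentangled.

**Part 3.** Before $\tau_1$, some output $f_v$ is unconstrained. At $N=\tau_1$, let $A\phi=0$. By (P4) with $t=0$, some $\phi-g$ with $g\in G$ has at most $\delta n$ nonzero entries. Lemma 2(2) gives $\phi=g$. Thus $\ker A=G$, and this persists as samples are added.

**Part 2.** At $N=\tau_2$, (R1) holds by Part 3. Every alphabet has size at least $q=n/K$, and we have $2\Delta\le\eta N$ and $2\Delta/q<1$. So Lemma 6 gives (R2), and Proposition 3 applies.

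For larger $N$, restrict a fit to the first $\tau_2$ samples. This identifies its decoder, and injectivity of $f$ then identifies the remaining codes. ∎

### A.5 Proof of Theorem 2

Here $n=\ell q$. By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is constant.

**Below the threshold.** If $N<\ell(q-1)$, counting dimensions gives $\ker A\ne G$. Otherwise $q\to\infty$ and $N\le(1-\varepsilon)q\log q$. Then whp some value is unseen, and again $\ker A\ne G$.

Adding multiples of a vector in $\ker A\setminus G$ to one output coordinate gives infinitely many distinct decoders that fit the labelled data. Only finitely many of them are relabellings of $f$.

**Above the threshold, with $q\to\infty$.** Put $d=N/q$. After decreasing $\varepsilon$, we have $d\ge(1+\varepsilon)\max\{\ell,\log n\}$. Also $\log\ell=o(d)$.

**Step 1 - Degrees and expansion.** Chernoff bounds give $\mathbb P(\deg v\le cd)\le e^{-d(1-c+c\log c)}$ and $\mathbb P(\deg v\ge6d)\le2^{-6d}$. For small $c=c(\varepsilon)$, whp all degrees lie between $D=cd$ and $\Delta=6d$. No value is then rare.

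Let $\lambda=|U|/q\le\delta<1/2$. Independence of the blocks gives $\mathbb P(k_i(U)\ge k)\le\lambda^k/k!$, so $\mathbb E\,\lambda^{-(k_i(U)-1)^+}\le1+\lambda$. By Markov's inequality,
$$\mathbb P(\operatorname{ov}U\ge D|U|/20)\le e^{N\lambda}\lambda^{D|U|/20}\le(e\,\delta^{c/20})^{d|U|}\le n^{-2|U|}$$
for a small constant $\delta$. So whp $A$ expands up to size $\delta q$.

**Step 2 - Working modulo two.** We claim that whp every additive function over $\mathbb F_2$ that is nonzero on at most $5\Delta$ samples has a coefficient vector with at most $\delta q/2$ nonzero entries.

Write the function as $\phi(z)=b+\sum_B\mathbf 1[z_B\in U]$, where $b\in\mathbb F_2$ and $s_B=|U\cap V_B|\le q/2$. Then
$$\mathbb E(-1)^{\phi(z)}=(-1)^b\prod_B(1-2s_B/q).$$
So $\mathbb P(\phi(z)=0)$ is at most $\frac12(1+e^{-2|U|/q})$, and at most $\frac12$ if $b=1$. We must exclude the functions with $b=1$ or $|U|>\delta q/2$.

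Since $5\Delta=o(N)$, a bound $\mathbb P(\phi(z)=0)\le\theta$ with constant $\theta\in(0,1)$ implies that $\phi$ is nonzero on at most $5\Delta$ samples with probability at most $e^{o(N)}\theta^N$. Choose $M$ with $\frac12(1+e^{-2M})\le2^{-1/(1+\varepsilon/2)}$.

- There are at most $2^n\le2^{N/(1+\varepsilon)}$ functions with $|U|\ge Mq$. For these, take $\theta=2^{-1/(1+\varepsilon/2)}$.
- There are at most $2\sum_{s\le Mq}\binom ns\le2(e\ell^M)^q=e^{o(N)}$ other functions to exclude. For these, take $\theta=\frac12(1+e^{-\delta})$.

Both union bounds tend to zero, which proves the claim.

**Step 3 - Lifting to the integers.** Let $\phi\in\mathbb Z^V$ satisfy $|A\phi|\le2\Delta$, and let $G_{\mathbb Z}=G\cap\mathbb Z^V$. We construct $\psi_k\in\mathbb Z^V$, with support $U_k$, such that
$$\phi-\psi_k\in G_{\mathbb Z}+2^k\mathbb Z^V,\qquad \operatorname{vol}U_k\le3\Delta .$$
Start with $\psi_0=0$. If $\phi=\psi_k+g+2^k\chi$ with $g\in G_{\mathbb Z}$, then $|A\chi|\le5\Delta$. Shifts over $\mathbb F_2$ lift to $G_{\mathbb Z}$. So Step 2 gives $\chi'\in\mathbb Z^V$ with $|\chi'|\le\delta q/2$ and $\chi-\chi'\in G_{\mathbb Z}+2\mathbb Z^V$.

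Let $\psi_{k+1}$ be $\psi_k+2^k\chi'$ with all entries divisible by $2^{k+1}$ set to zero. Then $|U_{k+1}|\le3\Delta/D+\delta q/2\le\delta q$. Since $A\psi_{k+1}\equiv A\phi\pmod{2^{k+1}}$, the vector $A\phi$ is nonzero on every sample containing exactly one value of $U_{k+1}$. Lemma 2(1) gives $0.9\operatorname{vol}U_{k+1}\le2\Delta$, completing the induction.

Now take $2^k>2\ell\|\phi\|_\infty$. Outside $U_k$, the entries of $\phi$ in each alphabet are congruent modulo $2^k$, hence equal. The $\ell$ common entries sum to zero modulo $2^k$, hence to zero. So $\phi$ differs by a shift from a vector with at most $\delta q$ nonzero entries. Clearing denominators extends this to rational $\phi$.

**Step 4 - Applying the criterion.** Step 3 and Lemma 2(2) give (R1), because $\ker A$ has a rational basis. A binary $y\in L$ has a rational preimage under $A$. If $0<|y|\le2\Delta$ and $y$ is not a column, Step 3 represents it with a support $U$ satisfying $2\le|U|\le\delta q$. By Lemma 2(1),
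$$|y|-\max_U\deg\ge D(|U|-1)-D|U|/10\ge0.4D|U|>2\Delta|U|/q .$$
This is (R2), and Proposition 3 applies.

**Above the threshold, with $q$ constant.** Now $\ell\to\infty$ and $N\ge(1+\varepsilon)\ell(q-1)$. Fix a prime $r>3$ with $r(3/r)^{1+\varepsilon}<1$. Consider an additive function $\phi$ over $\mathbb F_r$ that depends on exactly $k$ blocks.

The nontrivial Fourier coefficients of the law of each nonconstant summand have modulus at most some $\theta(q,r)<1$. So there is a constant $M$ such that $k\ge M$ implies $\mathbb P(\phi(z)\in\{0,1\})\le3/r$. There are $r^{\ell(q-1)+1}$ additive functions in all.

If $2\le k<M$, condition on all blocks except two on which $\phi$ depends. The sum of two subsets of $\mathbb F_r$, each of size at least two, has at least three elements. Hence $\mathbb P(\phi(z)\in\{0,1\})\le1-q^{-2}$. There are $O(\ell^M)$ such functions.

By union bounds, whp every additive function over $\mathbb F_r$ that is binary on the samples depends on at most one block. Whp, too, every two values from different blocks occur together in some sample.

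It follows that only the zero function vanishes on all samples. So $A$ has rank $n-\ell+1$ over $\mathbb F_r$, and therefore over $\mathbb R$. For binary $y\in L$, the matrix $[A\mid y]$ has this same real rank, so $y$ lies in the column space of $A$ modulo $r$. Thus $y$ is the indicator of a union of sets $S_v$ from one true block.

By Lemma 1, this applies to every column of $\hat A$. The columns of one learned block have disjoint supports, so they come from the same true block, and there are at most $q$ of them. There are $\ell q$ columns in total, so each learned block reproduces a true block exactly. No true block is used twice, since $\ker\hat A$ contains only shifts. Lemma 1 concludes the proof. ∎

### A.6 Proof of Theorem 3

The data columns and $\mathbf 1$ lie in $\operatorname{col}A$. Any $w$ orthogonal to all of them satisfies $A^\top w=0$, by Assumption 1 over $\mathbb R$. So the space $L$ of Section 4 is $\operatorname{col}A$. We work on the event of Lemma 5, with $\tau_2\le N\le N_+$.

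**Lemma 7.** *Let $e$ be a clean sample with value set $U$, and let $U_0\subsetneq U$ consist of common values. Put $Z=\bigcup_{v\in U_0}S_v\setminus\{e\}$ and $d=\min_{U\setminus U_0}\deg$. The optimal vertices of $\mathrm{LP}(e,Z)$ are the $a_v$ with $v\in U\setminus U_0$ and $\deg v=d$.*

*Proof.* The sets $P_v=S_v\setminus\{e\}$, for $v\in U$, are nonempty and disjoint. So the stated vectors are feasible and have cost $d$. Let $y$ be any feasible vector, and put $F=\bigcup_{v\in U}S_v$ and $m=\sum_{i\notin F}y_i$.

**Step 1 - Decomposing $y$.** Take $t=2m/(\eta N)$. At most $|F|+\eta N/2\le\eta N$ entries of $y$ exceed $t$. By (P4), we can write
$$y=\sum_{v\in U}b_va_v+A\psi+w,$$
where $\psi$ vanishes on $U$, $|\psi|\le\delta n$, and $\|w\|_\infty=O(m/N)$.

By (F1) and (F3), a value $u\notin U$ lies in at most $2\ell$ samples of $F$ if it is common, and in at most one if it is rare. Either count is at most $\frac12\deg u$. Lemma 2(2) therefore gives
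$$0.9\sum_u|\psi_u|\deg u\le\|A\psi\|_1\le\tfrac12\sum_u|\psi_u|\deg u+m+\|w\|_1 .$$
Hence
$$\sum_u|\psi_u|\deg u=O(m),\qquad \sum_{u\text{ common}}|\psi_u|=O(m/D).\tag{2}$$

**Step 2 - Bounding cancellation on $F$.** By (F3), at most one rare $u\notin U$ occurs in $F$, and it occurs there once. Because it has been seen twice, it also lies in a sample $j\notin F$, whose other values are common. From $y_j\ge0$ and (2), we get $\psi_u^-=O(m/D)$. With $h=A\psi+w$, it follows that
$$\sum_{i\in F}h_i^-=O(m/D).\tag{3}$$

**Step 3 - Comparing costs.** For $i\in P_v$ we have $y_i=b_v+h_i\ge0$, and so $y_i\ge b_v^+-h_i^-$. Put $H_v=\sum_{i\in P_v}h_i^-$.

- If $v\notin U_0$, then $\sum_{P_v}y_i\ge(d-1)b_v^+-H_v$.
- If $v\in U_0$, then $y$ vanishes on $P_v$, so $(D-1)b_v^+\le H_v$. Since $d\le\Delta=O(D)$, we get $\sum_{P_v}y_i=0\ge(d-1)b_v^+-O(H_v)$.

Finally, $1=y_e=\sum_Ub_v+w_e$. Summing these bounds and using (3),
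$$\sum_iy_i\ \ge\ 1+(d-1)\big(1-O(m/N)\big)-O(m/D)+m\ \ge\ d+m/2 .$$
An optimal $y$ thus has $m=0$, which forces $\psi=0$ and $w=0$. Feasibility then gives $b_v\ge0$, $b_v=0$ on $U_0$, and $\sum_Ub_v=1$. The cost is $\sum_Ub_v\deg v$, so the optimal face is the convex hull of the stated vectors. ∎

We now follow the three steps of the algorithm.

**Every $S_v$ is recorded.** Suppose $v$ is rare. Any sample containing it is clean, and $v$ is its unique value of least degree. The first program for that sample returns $a_v$.

If $v$ is common, (F4) provides a clean sample containing $v$ and only common values. By Lemma 7, the $\ell$ programs for that sample return the columns of all its values.

**Every other set is discarded.** Let $T$ be a recorded set of size at most $\sqrt N$ that is not of the form $S_v$. Lemma 6 represents its indicator with a support $U$ such that $|T|>\max_U\deg$. By Lemma 2(1), some $u\in U$ has at least $0.9\deg u$ samples in which it is the only value of $U$. These samples lie in $T$, so $T'=S_u$ eliminates $T$.

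**No $S_v$ is discarded.** We have $\deg v\le\Delta\le\sqrt N$. Let $T'$ be a smaller recorded set. If $T'=S_u$, then (F1) gives $|S_v\cap T'|\le|T'|/2$.

Otherwise, let $U$ be the support given by Lemma 6. Then $v\notin U$, so (F1) and (F2) give $|S_v\cap T'|\le2|U^\circ|+1$. Lemmas 6 and 2 give $|T'|\ge\max\{4,\,0.9D|U^\circ|\}$. Again $|S_v\cap T'|\le|T'|/2$.

Step 3 therefore receives $A$, up to the order of its columns. Since $\ker A=G$, two coordinates agree on the kernel exactly when they belong to the same alphabet. Solving the reconstruction equations yields a fit, which is disentangled by Lemma 1. ∎
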